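# Canadian Traveller Problem with Succinct Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-Canadian Traveller Problem ($k$-CTP), a traveller crosses a known graph in which up to $k$ edges turn out to be blocked. Bampis, Escoffier and Xefteris found the optimal deterministic tradeoff between consistency and robustness when a predictor lists the blocked edges. Such a list takes about $k\log m$ bits in a graph with $m$ edges.

We show that the size of the prediction need not depend on the graph. A deterministic polynomial-time algorithm that reads $O(k\log(k/\epsilon))$ bits is $(1+\epsilon)$-consistent, and its robustness is within an additive 3 of the optimum. With shared randomness, $\Theta(k\log(1/\epsilon))$ bits are necessary and sufficient for every $\epsilon\le 1/(2+\log^*k)$. In contrast, $o(k)$ bits cannot bring the ratio below $k-o(k)$. Finally, we show that the randomized competitive ratio of $p$ communicating travellers without predictions is $1+k/\log p$, up to a factor $O(\log(2+\log^*p))$.

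## 1 Introduction

The Canadian Traveller Problem of Papadimitriou and Yannakakis [13] models navigation with an unreliable map. We study the version of Bar-Noy and Schieber [4], in which the number of failures is bounded.

The input is an undirected graph $G$ with $m$ edges of non-negative length, two vertices $s,t$, and an integer $k\ge1$. A *scenario* is a set $F$ of at most $k$ blocked edges that does not separate $s$ from $t$. The traveller starts at $s$ and sees whether an edge is blocked on visiting one of its endpoints. Its cost is the length walked before reaching $t$. The competitive ratio compares this cost with $OPT$, the $s$–$t$ distance in $G-F$.

The optimal deterministic ratio is $2k+1$, and no randomized algorith beats $k+1$ [17]. The latter bound is attained on disjoint paths [6]. Randomization on other graphs is studied in [11]. Sublinear ratios are known for restricted classes, most recently $\Theta(\sqrt k)$ for unit-weighted solid grids [7]. For $p$ communicating travellers, the known lower bounds are of order $k/p$, and they are tight on disjoint paths [14,15,18].

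In the learning-augmented framework [12], *consistency* is the ratio under a correct prediction and *robustness* is the ratio under an arbitrary one. Bampis, Escoffier and Xefteris [3] applied it to $k$-CTP with a prediction of the whole set $F$. They proved that, for consistency below $1+\epsilon$, the optimal deterministic robustness is $2k-1+4k/\epsilon$. They also proved that two wrongly predicted edges restore the prediction-free lower bounds. Their predictor must therefore get about $k\log m$ bits exactly right.

How much does a traveller really need to be told? This is the question asked by the models of untrusted advice [1] and succinct predictions [2]. For $k$-CTP we know of no earlier bound independent of the graph, even for constant consistency.

### 1.1 Our Contribution

A *$b$-bit scheme* for $(G,s,t,k)$ assigns an online strategy to every string of $b$ bits. It is *$a$-consistent* if in every scenario some string gives cost at most $a\cdot OPT$. It is *$r$-robust* if every string always gives cost at most $r\cdot OPT$.

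A *randomized scheme* is drawn independently of $F$ and is known to both predictor and traveller. We require that, in each scenario, a good string exists with probability at least $1/2$. Robustness must always hold.

Put $\lambda(x)=\log(2+\log^*x)$, with logarithms in base 2. Section 3 proves the bounds in Table 1.

**Table 1.** Bits for consistency $1+\epsilon$ on arbitrary graphs, $0<\epsilon\le1/2$.

| Schemes | Number of bits | Theorem |
|---|---|---|
| All | $\Omega(k\log(1/\epsilon))$ | 1, 2 |
| Deterministic, polynomial time | $O(k\log(k/\epsilon))$ | 3 |
| Randomized | $O(k\log(1/\epsilon)+k\lambda(k))$ | 4 |
| Deterministic | $O(k\log(1/\epsilon)+k\lambda(k)+\log\log m)$ | 4 |

The predictor cannot simply name a short path. Take zero-length paths $s=u_1,\dots,u_n$ and $v_1,\dots,v_n=t$, joined by unit edges $u_iv_i$. Let scenario $i$ block $u_iu_{i+1}$ and $v_{i-1}v_i$. A path of length below 3 is open in at most one of these scenarios. The prediction must therefore be combined with what the traveller sees.

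Section 4 applies the schemes to $p$ travellers without predictions. Their ratio is at least $k/(\log p+3)-1$, and a randomized team achieves $O(1+k\lambda(p)/\log p)$.

The closest technical precedents concern fault tolerance. Baswana, Choudhary and Roditty [5] show that $2^k$ edges entering each vertex preserve reachability under $k$ failures, without controlling lengths. Chechik, Cohen, Fiat and Kaplan [10] cut paths into short segments and branch on a segment containing a failure. We borrow this idea in Section 3.2. Their oracle is given $F$ with the query, and its size depends on the graph. Section 3.3 uses posterior sampling in the spirit of Thompson [16].

## 2 Preliminaries

### 2.1 Notations

A path is *open* if it avoids $F$. We write $|P|$ for the length of a path $P$, and $P[u,v]$ for a subpath. The distance in $G-F$ is $d_F$.

### 2.2 Backtrack and guided walks

BACKTRACK [17] tries a shortest path avoiding the blocked edges seen so far. After a failure it returns to its starting point and repeats. If it fails $j$ times, it pays at most $2j+1$ times the true distance.

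A *guided walk of accuracy $\eta$* receives a number $L$ with $L/2<OPT\le L$. With a suitable string, it reaches $t$ at cost at most $(1+\eta)OPT$. The next lemma adapts the interruption of BACKTRACK from [3] and is proved in Appendix A.

**Lemma 1.** *Let $0<\epsilon\le1$ and $0<\eta\le\epsilon/2$. A $b$-bit guided walk of accuracy $\eta$ gives a scheme with $b+O(\log(2k/\epsilon))$ bits that is $(1+\epsilon)$-consistent and $(2k+1+4k/\epsilon+16k\eta/\epsilon^2)$-robust. This also holds for randomized walks and schemes.*

In a guided walk we may assume that **every edge has length at most $\delta$**, for any chosen $\delta>0$. To arrange this, discard edges longer than $L$ and subdivide the others. For a blocked edge, block its first and last parts. The real traveller crosses an edge only when the simulated one reaches its other end, so it pays no more and has all the required observations. This at most doubles the number of blocked edges. Inside a guided walk, $k$ denotes the doubled bound.

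## 3 Tradeoffs between prediction size and consistency

### 3.1 Lower bounds

Suppose each deterministic strategy has ratio at most $a$ on at most a fraction $\varphi$ of some set of scenarios. By averaging, every $a$-consistent scheme, even a randomized one, satisfies $2^b\varphi\ge1/2$.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $M=\lfloor1/(2\epsilon)\rfloor$. On some graph, every $(1+\epsilon)$-consistent scheme has $b\ge k((1-\epsilon)\log M-3)-1$.*

*Proof.* A gadget consists of an entrance, a zero-length path $v_0,\dots,v_M$ with exit $v_M$, and an edge of length $1+i/M$ from the entrance to each $v_i$. Put $k$ gadgets in series. Scenario $x\in\{1,\dots,M\}^k$ blocks $v_{x_j-1}v_{x_j}$ in gadget $j$. Then $OPT=\sum_j(1+x_j/M)\le2k$.

Fix a strategy, and let $v_{i_j}$ be the first vertex it visits after the entrance of gadget $j$. The index $i_j$ depends only on $x_1,\dots,x_{j-1}$. The excess cost in this gadget is at least 2 if $i_j<x_j$, and at least $(i_j-x_j)/M$ otherwise.

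If the ratio is at most $1+\epsilon$, the total excess is at most $2\epsilon k$. So at most $\epsilon k$ gadgets are of the first kind, and the differences $i_j-x_j$ in the others sum to at most $k$. The gadgets of the first kind, their values $x_j$, and these differences determine $x$. The strategy therefore serves at most $2^kM^{\epsilon k}\binom{2k}{k}\le8^kM^{\epsilon k}$ of the $M^k$ scenarios. ∎

The second bound is a string-guessing argument [8]. Let $H_2$ be the binary entropy.

**Theorem 2.** *On some graph, for every $0\le\alpha\le1/2$, every $(2\alpha k+1)$-consistent scheme has $b\ge(1-H_2(\alpha))k-1$.*

*Proof.* Take a complete binary tree of depth $k$ with root $t$ and zero-length edges. Join $s$ to each leaf by a unit edge. For a leaf $x\in\{0,1\}^k$, block the $k$ tree edges that branch off the path from $t$ to $x$. Then $OPT=1$.

Entering the tree at a leaf $y\ne x$ wastes length 2. It reveals only the first position where $y$ and $x$ differ. For a fixed strategy, record the positions that extend the known prefix of $x$. This set determines the run, and hence $x$. So at most $\sum_{j\le\alpha k}\binom kj\le2^{H_2(\alpha)k}$ scenarios have cost at most $2\alpha k+1$. ∎

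In this graph a cost below 3 equals 1, so consistency below 3 requires $k-1$ bits. Together with Theorem 1, this gives the first row of Table 1.

### 3.2 A deterministic algorithm

**Theorem 3.** *For $0<\epsilon\le1/2$, every graph has a deterministic scheme with $O(k\log(k/\epsilon))$ bits that is $(1+\epsilon)$-consistent and $(2k+2+4k/\epsilon)$-robust. The traveller, and the encoder that computes the string from $F$, run in time polynomial in the input size and $1/\epsilon$.*

The proof of the lower bound $2k-1+4k/\epsilon$ in [3, Theorem 1] does not use the format of the prediction. The robustness above is thus optimal up to an additive 3.

We construct a guided walk of accuracy $\eta\le1$. Put $\delta=\eta L/(2(k+1)(6k+7))$, and let $w$ be the traveller's position.

The traveller keeps a set of *removed* edges, all of them blocked. It also keeps a set of *segments*. These are edge-disjoint paths of length at most $2\delta$ that avoid the removed edges, and each contains a blocked edge. Let $H$ be $G$ without the removed edges and the edges of segments.

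Deleting $F$ breaks a segment into *pieces*. Two of them are *end pieces*, and any others are *inner*. There are at most $2k$ pieces in total. We also regard $\{w\}$ and $\{t\}$ as paths consisting of one end piece.

A *link* is specified by four items:

- an origin $X$, which is a segment or $\{w\}$;
- a target $Y$, which is a segment or $\{t\}$;
- an end $y$ of $Y$;
- a positive multiple $\ell\le2L$ of $\delta$.

Among the paths in $H$ from $X$ to $Y$ of length at most $\ell$, the link is one whose last vertex is closest to $y$ in the order of $Y$. Ties are broken by a fixed rule. There are $\mathrm{poly}(k/\eta)$ links, and the traveller can compute them without knowing $F$. A link is *faulty* if it is not open, starts in an inner piece of $X$, or ends in an inner piece of $Y$.

> **Algorithm 1: SEGMENTS.** The string supplies the following instructions until $t$ is reached.
>
> 1. **Refine**, if some link is faulty. Name it. If it is not open, cut it greedily into $O(L/\delta)$ parts of length at most $2\delta$. Name a part with a blocked edge and make it a segment. Otherwise, name an endpoint of the link lying in an inner piece, and split that segment there.
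> 2. **Move**, if no link is faulty. Name and follow the link given by Lemma 2. If its target is a segment, the traveller is now in an end piece. Name the direction of the blocked edge bounding this piece, walk to that edge and remove it. Return the piece to $H$. One more bit says whether the rest of the segment contains a blocked edge. If so it remains a segment, and otherwise it returns to $H$.

**Lemma 2.** *Suppose no link is faulty and $d_F(w,t)\le3L/2$. Then some link $Q$ with origin $\{w\}$ and last vertex $v$ satisfies*
$$|Q|+d_F(v,t)\le d_F(w,t)+3(2k+1)\delta.$$

*Proof.* Let $P$ be a shortest open $w$–$t$ path, and put $A_0=\{w\}$. From the last vertex of $P$ in $A_i$, follow $P$ until it reaches $t$ or is about to use an edge of a segment. Call this subpath $Q_i$. It lies in $H$. Let $A_{i+1}$ be $\{t\}$ in the first case, and the piece containing that edge in the second. No piece occurs twice.

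Let $j\ge1$ be the first index for which $A_j$ is an end piece, so $j\le2k+1$. Let $X_i$ be the segment or singleton to which $A_i$ belongs. Let $z$ be the last vertex of $Q_{j-1}$.

For $i=j,\dots,1$, we find an end piece $B_i$ of $X_i$ all of whose vertices $v$ satisfy
$$d_F(v,t)\le d_F(z,t)+2\delta+\sum_{l=i}^{j-1}(|Q_l|+3\delta).\tag{1}$$

Take $B_j=A_j$. Given $B_i$, consider the link from $X_{i-1}$ to $X_i$ aimed at the end in $B_i$, with the least bound $\ell\ge|Q_{i-1}|$. It exists because $Q_{i-1}$ is a candidate, and it arrives at least as close to that end as $Q_{i-1}$ does.

We claim that it arrives in $B_i$. For $i=j$ this is immediate. For $i<j$, the path $Q_{i-1}$ arrives in an inner piece, so the link cannot arrive in the opposite end piece. It is not faulty, so it cannot arrive in an inner piece either.

The link is open, has length at most $|Q_{i-1}|+\delta$, and starts in an end piece. For $i>1$, take this piece as $B_{i-1}$. It has length at most $2\delta$, so (1) is preserved. For $i=1$ the link starts at $w$. It proves the lemma, because $\sum_{l<j}|Q_l|+d_F(z,t)\le d_F(w,t)$. ∎

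*Proof of Theorem 3.* The number of segments plus removed edges is at most $k$. A refinement increases it, and a move does not decrease it. So there are at most $k$ refinements. Each move except the last removes an edge, so there are at most $k+1$ moves. Every instruction takes $O(\log(2k/\eta))$ bits.

By Lemma 2, a move increases the sum of the length walked and $d_F(w,t)$ by at most $3(2k+1)\delta+4\delta$. The total increase is at most $\eta L/2\le\eta\,OPT$. This also maintains the hypothesis $d_F(w,t)\le3L/2$. Apply Lemma 1 with $\eta=\epsilon^2/(16k)$. ∎

### 3.3 A randomized algorithm

Algorithm 1 spends $\log k$ bits to name each link. We now reduce this overhead to $\lambda(k)$.

**Theorem 4.** *For $0<\epsilon\le1/2$, every graph has a randomized $(1+\epsilon)$-consistent, $O(k/\epsilon)$-robust scheme with $O(k\log(1/\epsilon)+k\lambda(k))$ bits. With $\log\log(m+2)$ further bits, the scheme can be made deterministic.*

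Fix $\eta\le1$ and put
$$S=1+\log^*(28k),\qquad R=\lceil\max\{536/\eta,\ 224S\}\rceil,\qquad\delta=\frac{L}{Rk}.$$
We construct a traveller that knows $L$ and uses no prediction. In every scenario with $L/2<OPT\le L$, it pays at most $(1+\eta)OPT$ with probability $R^{-O(k)}$.

The idea is to compare two plausible scenarios. If the shortest path of one works in the other, the traveller can follow it. Otherwise, a blocked edge of the second scenario identifies a vertex on the shortest path of the first.

#### Marks and cells

For each scenario $F$, fix a shortest open $s$–$t$ path $P_F$ and write $\tau_F(v)=d_F(s,v)$. Each vertex $u$ incident to $F$ with $\tau_F(u)\le2L$ gives a *mark* at $\delta\lfloor\tau_F(u)/\delta\rfloor$. The multiset of marks is the *profile* of $F$. There are at most $\binom{2Rk+2k+1}{2k}=R^{O(k)}$ profiles.

Given a profile, start from $[0,L]$ and repeatedly bisect every interval $J$ that is longer than $\delta$ and has a mark within distance $|J|$. Call the final intervals *cells*. Number them from left to right, and assign each boundary point to one of its cells.

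At depth $i$, at most $\min\{2^i,8k\}$ intervals are bisected. Hence there are $N=O(k\log R)$ cells. Each cell $J$ satisfies
$$|J|\le\max\{\delta,\ \text{distance from }J\text{ to the nearest mark}\}.\tag{2}$$

The traveller begins by guessing the profile and the cell of $\tau_F(t)$ uniformly. Both guesses are right with probability $R^{-O(k)}$.

#### The state

The traveller performs *actions*, each of which is *valid* for some scenarios. The *family* $\mathcal F$ consists of the scenarios that fit $L$, the initial guesses and all observations, and for which every action so far was valid. The traveller can compute $\mathcal F$. It gives up if $\mathcal F$ becomes empty.

It also keeps a list of *waypoints*, initially $s,t$, each with a cell. For all $F\in\mathcal F$, the waypoints lie on $P_F$ in list order and at least $\delta$ apart, and their $\tau_F$-values lie in their cells. Between actions the traveller is at a waypoint $w$. Let $a$ be the next one, and write $P=P_F[w,a]$.

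Let $z$ be the last vertex of $P$ with $\tau_F(z)\le\tau_F(a)-\delta$. Then $\delta\le|P[z,a]|<2\delta$, and $z$ depends only on $F$ and $a$. Each waypoint $a$ carries a known vertex $g_a$, initially $a$, that lies on $P[z,a]$ for all $F\in\mathcal F$. The *tail* of $F$ is $T=P[z,g_a]$. For a scenario $F'$ we write $P',z',T'$.

Call $a$ *marked* if a mark lies within $3\delta$ of its cell. By (2), that cell then has length at most $3\delta$.

#### The actions

Each action has a weight, which will measure how expensive it is to guess.

- **Probe$(F')$**, for $F'\in\mathcal F$. Follow $P'$ to its first blocked edge and return. This is valid for $F$ if such an edge is met within length less than $\delta$. The weight is 7.

- **Go$(F')$**, for $F'\in\mathcal F$. If $a$ is unmarked, follow $P'$. This is valid if $P'$ is open and $|P'|\le|P|$. If $a$ is marked, follow $P'$ to $z'$ and run BACKTRACK from there to $a$. This is valid if $P'[w,z']$ is open and $d_F(z',a)\le4\delta$. The weight is 7.

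- **Split$(u,J)$.** Insert the waypoint $u$, with cell $J$, between $w$ and $a$. This is valid if $u\in P$, $\tau_F(u)\in J$, $\Delta\ge\delta$ and $\nu\ge1$. Here $\Delta=\min\{|P[w,u]|,|P[u,a]|\}$, and $\nu$ counts the marks within $13\Delta$ of $\tau_F(u)$. The weight is $112\nu^2(1+d)^2$, where $d$ is the smaller of the two index differences between $J$ and the cells of $w$ and $a$.

- **Trim$(g,F_1,\dots,F_n)$**, for $1\le n\le k$ and scenarios $F_l\in\mathcal F$ with tails $T_l$. Set $g_a=g$. This is valid under two conditions. First, $g\in T$ and $T[z,g]$ shares no edge with any $T_l$. Second, $\bigcup_lT_l$ contains $n$ distinct edges of $F$, each with an endpoint within $d_F$-distance $4\delta$ of $a$. The weight is $R^{5n}$.

The *payoff* of an action in scenario $F$ is its weight if it is valid for $F$, and 0 otherwise.

**Lemma 3.** *In every state with $w\ne t$, some distribution over actions has expected payoff at least 1 in every scenario of $\mathcal F$.*

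*Proof.* There are finitely many actions and scenarios. By the minimax theorem, it suffices to obtain expected payoff at least 1 against an arbitrary distribution $\mu$ on $\mathcal F$. Draw $F,F'$ independently from $\mu$.

The tails $T,T'$ both end at $g_a$. Say that $F$ *cuts* $F'$ if an edge of $F$ lies on $T'$ before the first vertex of $T'$ that belongs to $T$. In that case, let $f(F,F')$ be the last such edge. By switching from $T'$ to $P$ at that common vertex, we see the following.

- If $F$ cuts $F'$, an endpoint of $f(F,F')$ is within $d_F$-distance $4\delta$ of $a$.
- If $F$ does not cut $F'$, then $d_F(z',a)\le4\delta$.

If $a$ is unmarked, then $P'[z',a]$ avoids $F$, since its last blocked edge would give a mark within $3\delta$ of $\tau_F(a)$. In particular, no scenario cuts another.

Call the ordered pair $(F,F')$ *regular* if $F$ does not cut $F'$ and, when $a$ is unmarked, $|P'|\le|P|$. Unless two scenarios cut each other, at least one of their two orders is regular. So one of the following events has probability at least $1/7$.

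1. The pair is regular and $P'[w,z']$ avoids $F$.
2. The pair is regular and $P'[w,z']$ meets an edge of $F$ within length less than $\delta$.
3. The pair is regular and neither of the above holds.
4. The scenarios cut each other.

*Cases 1 and 2.* Draw $F'\sim\mu$ and perform Go$(F')$ or Probe$(F')$, respectively.

*Case 3.* Here $F'$ plays the true scenario and $F$ is the traveller's sample. Let $u_1$ be the earlier endpoint of the first edge of $F$ on $P'[w,z']$. Let $u_2$ be the later endpoint of the last one. Both $\Delta_1=|P'[w,u_1]|$ and $\Delta_2=|P'[u_2,a]|$ are at least $\delta$. Moreover,
$$d_F(w,u_1)\le\Delta_1,\qquad d_F(a,u_2)\le\Delta_2+4\delta.$$

Let $(x,u)$ be $(w,u_1)$ if $\Delta_1\le\Delta_2$, and $(a,u_2)$ otherwise. Then $u$ lies on $P'$ at distance $\Delta=\min\{\Delta_1,\Delta_2\}$ from its nearer end $x$.

Sort the vertices incident to $F$ by $d_F(x,\cdot)$, and let $r$ be the rank of $u$. The first $r$ vertices give marks within $\Delta+5\delta\le6\Delta$ of $\tau_F(x)$. By (2), the cell of $x$ has length at most $6\Delta$. It also contains $\tau_{F'}(x)$, so these marks lie within $13\Delta$ of $\tau_{F'}(u)$. The two scenarios have the same profile. Thus Split at $u$, with the correct cell, is valid for $F'$ and has $\nu\ge r$.

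The traveller draws $F\sim\mu$, picks $x\in\{w,a\}$ uniformly, and picks rank $r$ with probability $1/(2r^2)$. To choose the cell, it picks $w$ or $a$ uniformly and an offset $d\ge0$ with probability $1/(2(1+d)^2)$. Unused probability is assigned arbitrarily. For a pair in Case 3, these choices are right with probability at least $1/(16\nu^2(1+d)^2)$. The expected payoff is at least $112/(16\cdot7)=1$.

*Case 4.* When $F$ cuts $F'$, define
$$q(F,F')=\mu\{F'':F\text{ cuts }F''\text{ and }f(F,F'')=f(F,F')\}.$$
A large value means that this edge is easy to guess from $F$. Small values mean that many different edges of $F$ lie on tails.

By symmetry, with probability at least $1/14$ the scenarios cut each other and $q(F',F)\ge q(F,F')$. Since $|F|\le k$, the event $q(F,F')<1/(28k)$ has probability at most $1/28$.

Put $n_0=1$ and $n_{i+1}=R^{n_i}$. At most $S$ of the intervals $[n_i^2,n_{i+1}^2)$ meet $[1,28k]$. So for some $n=n_i$, with probability at least $1/(28S)\ge8/R$,
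$$F,F'\text{ cut each other},\qquad q(F,F')\le n^{-2},\qquad q(F',F)\ge R^{-2n}.\tag{3}$$

The traveller draws $F',F'',F_1,\dots,F_n$ independently from $\mu$. It takes an endpoint $g$ of $f(F',F'')$ and performs Trim$(g,F_1,\dots,F_n)$. If this action is undefined, it acts arbitrarily.

Let $\Sigma_F$ be the set of $F'$ satisfying (3). With probability at least $4/R$, the true scenario $F$ has $\mu(\Sigma_F)\ge4/R$. Fix such an $F$. Order $\Sigma_F$ by the position along $T$ at which $T$ first meets $T'$. Split it at a median into an early part $\Sigma^-$ and a late part $\Sigma^+$, both containing the median. Each has mass at least $2/R$.

Consider the following events.

- We have $F'\in\Sigma^-$. This has probability at least $2/R$.
- We have $f(F',F'')=f(F',F)$. Given such an $F'$, this has probability at least $R^{-2n}$.
- All $F_l$ lie in $\Sigma^+$, and the edges $f(F,F_l)$ are distinct. Each successive draw satisfies this with probability at least $2/R-(n-1)/n^2\ge1/R$, because $n=1$ or $n\ge R$.

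Suppose all three occur. The edge $f(F',F)$ lies on $T$ before $T$ first meets $T'$, and hence before it meets any $T_l$. So $T[z,g]$ shares no edge with the $T_l$. The $n$ edges $f(F,F_l)$ give the second condition, and the action is valid. It is therefore valid with probability at least $8R^{-2-3n}\ge R^{-5n}$. ∎

> **Algorithm 2: WAYPOINTS.** Guess the profile and the cell of $t$. Until $t$ is reached, draw an action from the distribution of Lemma 3 and perform it.

**Lemma 4.** *Suppose the initial guesses are right. Every sequence of actions valid for the true scenario has $O(k\log R)$ actions, and the product of their weights is $R^{O(k)}$. If it reaches $t$, its cost is at most $(1+\eta)OPT$.*

*Proof.* *Probes.* Scenarios in $\mathcal F$ agree with the observations, so $P'$ contains no edge already seen to be blocked. Each Probe therefore discovers a new blocked edge, and there are at most $k$ Probes.

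*Trims.* After a Trim at $a$, the tails at $a$ of all remaining scenarios are edge-disjoint from $T_1,\dots,T_n$. Tails only shrink afterwards. So a blocked edge is counted by at most one Trim at $a$. Waypoints are at least $\delta$ apart on a shortest path, so a vertex is within $4\delta$ of at most 9 of them. The values $n$ thus sum to at most $18k$.

*Splits.* Each Split divides an interval of $\tau_F$-values, and the shorter part has length $\Delta$. Two shorter parts either have disjoint interiors, or one lies in the other and is at most half as long. Hence the shorter parts with $\Delta\in[2^j\delta,2^{j+1}\delta)$ have disjoint interiors. Let $s_j$ be their number.

A mark is counted by at most 56 of these Splits, so their values $\nu$ sum to at most $112k$. Since $\nu\ge1$, we get $s_j\le\min\{112k,Rk/2^j\}$. Using $\log(112\nu^2)=O(\sqrt\nu)$ and Cauchy–Schwarz,
$$\sum_{\text{Splits}}\log(112\nu^2)=O\Big(\sum_{j\ge0}\sqrt{k\,s_j}\Big)=O(k\log R).$$
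In particular, there are $O(k\log R)$ Splits. The number of Go actions exceeds the number of Splits by at most one.

Apply the same disjointness argument to ranges of cell indices. It shows that at most $N/2^j$ Splits have $d\in[2^j,2^{j+1})$. So $\sum\log(1+d)=O(N)=O(k\log R)$. This proves the first two claims.

*Cost.* We first check that $\tau_F(w)$ always varies by at most $3\delta$ over $\mathcal F$. At a marked waypoint this follows from the length of its cell. A valid Go to an unmarked waypoint has $|P'|=|P|$, since $P$ is shortest. It therefore adds the same number for all remaining scenarios.

A Go to an unmarked waypoint loses nothing against $P_F$. For a marked waypoint, the bound just proved gives $|P'|\le|P|+6\delta$. Such a Go loses at most $10\delta$, plus $8\delta$ for each newly discovered blocked edge. A Probe loses at most $2\delta$ and discovers an edge.

A marked waypoint has its $\tau_F$-value within $6\delta$ of one of at most $2k$ marks. So there are at most $26k$ marked waypoints. The total loss is at most $268k\delta=268L/R\le\eta\,OPT$. ∎

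*Proof of Theorem 4.* Fix $F$ and condition on correct initial guesses. Let $Z$ be the product of the payoffs of the actions performed. While all actions are valid, $F$ stays in $\mathcal F$. By Lemma 3, each new factor then has conditional expectation at least 1. The number of factors is bounded, so $\mathbb E Z\ge1$.

By Lemma 4, $Z\le R^{O(k)}$, and $Z>0$ implies arrival at cost at most $(1+\eta)OPT$. Including the initial guesses, Algorithm 2 succeeds with probability at least $\pi=R^{-O(k)}$.

Draw $\lceil1/\pi\rceil$ independent random seeds. With probability at least $1-1/e$, one of them succeeds, and the prediction is its index.

For a deterministic scheme we use the standard conversion of randomness into advice [9]. There are at most $(m+1)^k$ scenarios in the original graph. By a union bound, some list of $\lceil(1+k\ln(m+1))/\pi\rceil$ seeds contains a successful seed for every scenario that fits $L$.

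In both cases, apply Lemma 1 with $\eta=\epsilon/2$. ∎

Theorem 4 matches the lower bound for $\epsilon\le1/(2+\log^*k)$. For constant $\epsilon$, a gap of a factor $\lambda(k)$ remains. We leave open whether it can be removed, and whether the size in Theorem 4 can be achieved in polynomial time.

## 4 Several travellers

Now $p$ travellers leave $s$ without predictions. They move at unit speed and share their observations instantly. The cost is the time of the first arrival at $t$.

**Theorem 5.** *Every randomized strategy for $p$ travellers has competitive ratio at least $k/(\log p+3)-1$ on some graph.*

*Proof.* Use the graph of Theorem 2 with a uniformly random leaf $x$, and fix a deterministic strategy. Whenever a traveller reaches a leaf from $s$, tell the team where this leaf first differs from $x$, or that it equals $x$. At all times the team knows a prefix of $x$, and the remaining bits are uniform.

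At most $p$ leaves are reached from $s$ during $(i,i+1]$, and they were chosen by time $i$. Each agrees with the known prefix and $j$ further bits with probability at most $2^{-j}$. So in this interval the known prefix grows in expectation by at most
$$1+\sum_{j\ge1}\min\{1,p2^{-j}\}\le\log p+3.$$
At the arrival time $\theta$, all $k$ bits are known. Optional stopping gives $\mathbb E\lceil\theta\rceil\ge k/(\log p+3)$. Since $OPT=1$, averaging over strategies finishes the proof. ∎

**Theorem 6.** *On every graph, $p\ge4$ travellers have a randomized strategy with ratio $O(1+k\lambda(p)/\log p)$, and a deterministic one with ratio $O(1+k\log\log p/\log p)$.*

*Proof.* For bounded $p$, use BACKTRACK. Otherwise we choose an integer $h\ge1$ and work in phases.

A phase starts by deleting the blocked edges already seen. Zero-length $s$–$t$ paths can be tried for free, so we may assume that the remaining $s$–$t$ distance $c$ satisfies $0<c\le OPT$.

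The phase has rounds with budgets $D=c,2c,4c,\dots$. In a round, each traveller follows a strategy designed for $h$ blocked edges, ignoring the other travellers. It stops before exceeding length $D$, or on seeing more than $h$ blocked edges, and then returns to $s$. The phase ends when someone arrives or a round reveals at least $h$ blocked edges. There are at most $k/h+1$ phases, so it suffices to bound the expected duration of each by $O(OPT)$.

*Deterministic strategy.* Assign a traveller to each string of Theorem 3, with parameters $h$ and $\epsilon=1/2$. This is possible with $h=\Theta(\log p/\log\log p)$.

Consider a round with $D\ge2\,OPT$, and let $F'$ be the set of blocked edges it reveals. If $|F'|<h$, every traveller behaves as in scenario $F'$, whose optimum is at most $OPT$. So one of them arrives. In either case the phase ends with this round.

*Randomized strategy.* Each traveller independently draws a scheme from Theorem 4 with $\epsilon=1/2$, and a uniform string. In a scenario with at most $h$ blocked edges, it has ratio at most 2 with probability at least $\pi=2^{-O(h\lambda(h))}$. Choose $h=\Theta(\log p/\lambda(p))$ so that $p\ge8h/\pi$.

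In a round with $D\ge2\,OPT$, expose the runs one at a time. Let $F'$ be the set of blocked edges seen in the runs exposed so far, and suppose $|F'|<h$. With probability at least $\pi$, the next traveller would arrive within budget in scenario $F'$. In that event it either really arrives or sees a blocked edge outside $F'$.

The expected number of runs needed for an arrival or $h$ discoveries is thus at most $h/\pi$. By Markov's inequality, the round fails to end the phase with probability at most $1/8$. Budgets only double, so the expected duration of the phase is $O(OPT)$. ∎

## A Missing proof from Section 2

*Proof of Lemma 1.* Let $c_1\le c_2\le\dots\le OPT$ be the lengths of the paths tried by BACKTRACK. Let $j\ge0$ be the largest number such that the first $j$ attempts fail and $2(c_1+\dots+c_j)\le(\epsilon-\eta)OPT$. The prediction gives $j$ and says whether attempt $j+1$ succeeds. If it does, the traveller just runs BACKTRACK and pays at most $(1+\epsilon)OPT$.

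Otherwise $j+1\le k$, and $c=c_{j+1}$ satisfies
$$0<c\le OPT<\frac{2kc}{\epsilon-\eta}.$$
The traveller knows $c$ after $j$ attempts. The prediction gives $i=\lceil\log(OPT/c)\rceil$ and the string for the guided walk with $L=2^ic$.

After its $j$ attempts, the traveller starts the guided walk afresh, with a length limit of $(1+\eta)2kc/(\epsilon-\eta)$. If the walk gives up, cannot be executed, or would exceed this limit, the traveller retraces it and resumes BACKTRACK.

With a correct prediction the limit is not exceeded. The cost is then at most $(\epsilon-\eta)OPT+(1+\eta)OPT$.

With any prediction, BACKTRACK costs at most $(2k+1)OPT$ in total. Since $c\le OPT$ always holds, the guided walk and the return add at most
$$\frac{4k(1+\eta)}{\epsilon-\eta}\,OPT\le\Big(\frac{4k}{\epsilon}+\frac{16k\eta}{\epsilon^2}\Big)OPT.\qquad∎$$
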